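# How often must a data sketch be accessed?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FastExpSketch tests each stream element against a single threshold and accesses the sketch only if the test is passed. For a sketch with $m$ positions and unit weights, the $i$-th distinct element causes about $mH_m/i$ comparisons when $i$ is large, where $H_m$ is the harmonic number. We determine how far the number of accesses can be reduced.

Consider any sketch whose state depends only on the set of observed elements, and replace the threshold by an arbitrary filter of $o(\varepsilon^{-2})$ bits. Suppose the sketch estimates, with relative root-mean-square error $\varepsilon$, set differences that form at least a fixed fraction $\rho$ of the union. We prove that $n$ random elements from a universe of size at least $n^2$ cause on average at least
$$(1-o(1))\,\frac{\ln(\varepsilon^2n)}{\rho\,\varepsilon^{2}}$$
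accesses, as $\varepsilon\to0$ and $\varepsilon^2n\to\infty$. The case $\rho=1$ is plain cardinality estimation. The sketch may have any size, and the estimator may be biased.

A bottom-$m$ sketch with a single threshold attains this number of accesses. For every weighted set expression, its estimator has the same distribution as that of FastExpSketch. Thus the factor $H_m$ can be removed, and in this model no further constant factor can be gained. The bound fails for order-dependent sketches and for filters of $O(\varepsilon^{-2})$ bits.

## 1 INTRODUCTION

### 1.1 Data sketches and filters

In a long stream, almost all elements leave a cardinality sketch unchanged. Fast implementations exploit this by keeping a short summary of the sketch, typically one number, which suffices to discard most elements. We call such a summary a *filter*. An element that passes the filter causes an *access* to the sketch.

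Lemiesz [16] used this idea to accelerate ExpSketch [15], a sketch of weighted sets. The resulting algorithm, FastExpSketch, estimates the weight of any set $\mathbb X$ built from sketched sets by unions, intersections and differences. If $\Omega$ is the union of these sets, the relative standard error is approximately
$$\sqrt{\frac{|\Omega|_w}{m\,|\mathbb X|_w}}\ . \tag{1}$$
For $n$ elements of equal weight, the bound on the average number of comparisons given in [16] is $mH_mH_n$.

We ask how many accesses are needed to reach accuracy (1) if the sketch, the filter and the estimator may all be redesigned.

### 1.2 Earlier results

Early rejection of elements is also used in SetSketch [8]. Bushnell [3] measures the resulting read and write rates for several sketches. Bottom-$m$ sketches [1, 2, 6] come with a natural threshold, which about $m\ln(n/m)$ out of $n$ distinct elements pass.

Known lower bounds concern other resources. Pettie and Wang [18] determine the best ratio of entropy to Fisher information for *linearizable* sketches, a subclass of mergeable sketches. Jiang, Wang and Yao [12] treat the same class under a fixed memory budget. Jayaram, Woodruff and Zhou [11] bound the number of state changes for heavy hitters and for frequency moments of order $p\ge1$. We know of no earlier sharp lower bound on the number of accesses.

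Every state change requires an access, so one might try to count state changes. This cannot give the right constant. At equal variance, Flajolet–Martin bitmaps [9, 13] change less often than bottom-$m$ sketches (see Section 6). We have to show that a small filter cannot turn such an advantage into fewer accesses, for any sketch.

### 1.3 Our contribution

Our main result is Theorem 4.1, the lower bound stated in the abstract. It covers all mergeable sketches with a filter of $o(\varepsilon^{-2})$ bits, and every fixed $\rho\in(0,1]$. It assumes nothing about registers or hash functions.

Second, we show that a bottom-$m$ sketch attains the bound while reproducing the distribution of the estimator of [16] (Theorem 3.1). This construction is a variant of known ones, and its role is to show tightness.

Third, we show that for $\rho=1$ neither mergeability nor the restriction on the filter can be dropped (Section 6).

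## 2 FAST-EXP-SKETCH AND THE MODEL

Stream elements are pairs $(i,\lambda_i)$ of an identifier and a fixed positive weight. We write $\Lambda_i=\lambda_1+\dots+\lambda_i$.

FastExpSketch assigns $m$ independent $Exp(\lambda_i)$ values to element $i$ and stores the position-wise minima. It generates the values in increasing order and stops when one exceeds $MAX$, the largest stored value. Each value below $MAX$ costs one comparison with the sketch.

For unit weights and fixed $m$, the $i$-th distinct element accesses the sketch with probability
$$1-\mathbb E\,e^{-m\cdot MAX}\sim mH_m/i\qquad(i\to\infty),$$
because $MAX$ is the maximum of $m$ independent $Exp(i-1)$ variables. Its expected number of comparisons has the same asymptotics [16, Section 4.3].

The estimator of $|\mathbb X|_w$ in [16, Section 5.3] has the form
$$\frac{m'}{m}\cdot\frac{m-1}{G_m},\qquad m'\sim Bin(m,\rho),\quad G_m\sim\Gamma(m,|\Omega|_w). \tag{2}$$
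Here $\rho=|\mathbb X|_w/|\Omega|_w$, and $m'$ and $G_m$ are independent. The estimator is unbiased, and for $m\ge3$ its relative variance is
$$\frac1{m(m-2)}+\frac{m-1}{m(m-2)\rho}\ \le\ \frac1{(m-2)\rho}. \tag{3}$$

We now define the class of competing algorithms. Unit weights suffice for the lower bound. Identifiers come from a universe $\mathbb U$ of size $N$.

**Sketch.** All randomness is contained in a seed, which is shared by all sketches and independent of the input. For each seed there is an initial state and an update map $(s,x)\mapsto s\vee x$. The sketch is *mergeable* if its state depends only on the set $\mathbb A$ of observed identifiers. We then denote the state by $S(\mathbb A)$.

An identifier $x$ is *live* in state $s$ if $s\vee x\ne s$. In a mergeable sketch,
$$\mathbb A\subseteq\mathbb A'\ \text{ and }\ x\text{ is live in }S(\mathbb A')\quad\Longrightarrow\quad x\text{ is live in }S(\mathbb A). \tag{4}$$
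Indeed, if $S(\mathbb A\cup\{x\})=S(\mathbb A)$, the two states remain equal after reading $\mathbb A'$.

**Filter.** A set $F\subseteq\mathbb U$ is *valid* for a state if it contains all live identifiers. A *$k$-bit filter* is a family of at most $2^k$ subsets of $\mathbb U$, which may depend on the seed. Before each arrival, the algorithm holds a valid member $F$ of the family, chosen in any way from the past. The arrival is an *access* if it belongs to $F$.

In particular, every state change is an access. A threshold test gives a nested family, so it is a filter with $k\le\log_2(N+1)$.

**Cost.** The *cost* is the expected number of accesses on a stream of $n$ independent uniform identifiers. All work done during an access is free. A lower bound on the cost therefore also applies to the comparisons counted in [16].

**Accuracy.** A sketch is *$(\varepsilon,\rho)$-accurate* if some function $f$ of the seed, $S(\mathbb B)$ and $S(\mathbb A)$ satisfies
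$$\mathbb E\big(f-|\mathbb A\setminus\mathbb B|\big)^2\le\varepsilon^2|\mathbb A\setminus\mathbb B|^2$$
whenever $\mathbb B\subseteq\mathbb A$, $1\le|\mathbb A|\le n$ and $|\mathbb A\setminus\mathbb B|\ge\rho|\mathbb A|$. For $\rho=1$ this asks only for an estimate of $|\mathbb A|$.

## 3 REMOVING THE HARMONIC FACTOR

### 3.1 Algorithm construction

The factor $H_m$ arises because $MAX$ is on average $H_m$ times larger than a single stored value. Most values that pass the test therefore lose their comparison.

To avoid this, we give element $i$ a Poisson process of rate $\lambda_i$ and keep the $m$ smallest points overall. This is a with-replacement version of the bottom-$m$ sketch [6]. Poisson points are used similarly in DartMinHash [4]. As in [16], hash values are modelled as independent and uniform on $(0,1)$.

**Algorithm 1** Bottom-$m$ sketch of Poisson points

```
Initialization:
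1: M ← ∅,  MAX ← ∞
Update by (i, λ_i):
2: p ← 0
3: for j = 1, ..., m do
4:     p ← p − ln(hash(i || j)) / λ_i
5:     if p ≥ MAX then break
6:     M ← M ∪ {p}
7:     if |M| > m then delete the largest point of M
8:     if |M| = m then MAX ← max M
```

To evaluate an expression, take the $m$ smallest points in the union of the sketches of its arguments. Let $G_m$ be the largest of them. Let $m'$ count those that satisfy the expression when each set is replaced by its sketch. Return $(m'/m)(m-1)/G_m$.

### 3.2 Average number of accesses

**Theorem 3.1.** *Algorithm 1 is mergeable and has the following properties.*

1. *For every weighted set expression with $\Omega\neq\emptyset$, its estimator has distribution (2).*
2. *The first occurrence of the $i$-th distinct element executes line 6 on average $m\lambda_i/\Lambda_i$ times.*
3. *For $n\ge m$ and $N\ge n^2$, its cost is at most $m\ln(n/m)+m+1$.*

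*Proof.* The state consists of the $m$ smallest points of all observed elements, so the sketch is mergeable.

The points of $\Omega$ form a Poisson process of rate $|\Omega|_w$. Their owners are independent, are chosen proportionally to weight, and are independent of the locations. Each of the first $m$ points lies in the sketch of a set exactly when its owner lies in that set. This proves the first claim.

A point of the $i$-th element reaches line 6 exactly when it is among the $m$ smallest points of the first $i$ elements. The number of such points is $Bin(m,\lambda_i/\Lambda_i)$, which proves the second claim.

For unit weights, first occurrences thus cause on average at most $\sum_{i\le n}\min(1,m/i)\le m+m\ln(n/m)$ accesses. The expected number of repeated arrivals is at most $n^2/(2N)<1$. □

By (3), the choice $m=\lceil1/(\rho\varepsilon^2)\rceil+2$ makes Algorithm 1 $(\varepsilon,\rho)$-accurate. In the regime of the next theorem, its cost is at most $(1+o(1))\ln(\varepsilon^2n)/(\rho\varepsilon^2)$.

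## 4 LOWER BOUND

### 4.1 Main theorem

**Theorem 4.1.** *Fix $\rho\in(0,1]$. Let $\varepsilon\to0$, $\varepsilon^2n\to\infty$, $N\ge n^2$ and $k=o(\varepsilon^{-2})$. Every $(\varepsilon,\rho)$-accurate mergeable sketch with a $k$-bit filter has cost at least*
$$(1-o(1))\,\frac{\ln(\varepsilon^2n)}{\rho\,\varepsilon^2}.$$

The theorem also applies to a sketch that supports just one expression, provided that the expression is not identically empty. By setting each argument to $\mathbb A$ or $\emptyset$, we can arrange that $\mathbb X=\Omega=\mathbb A$. Hence, as $m\to\infty$ and $n/m\to\infty$, a mergeable sketch with error (1) and an $o(m)$-bit filter needs $(1-o(1))\,m\ln(n/m)$ accesses.

In the proof, uniform identifiers arrive at the times of a Poisson process of rate 1. Let $S_t$ be the state at time $t$, and let $W(t)$ be the expected number of accesses up to time $t$. The letter $C$ denotes absolute constants.

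The following lemma limits how fast any statistic of the sketch can react to the length of the stream. We prove it in Section 4.3.

**Lemma 4.2.** *For every mergeable sketch with a $k$-bit filter and every integer $J\ge2$, there is a function $V(b,\theta)\ge0$ with the following properties.*

*(i) For $b\ge0$, $\theta>0$ and every bounded function $f$ of the seed and two states,*
$$\big(\theta\,\partial_\theta\,\mathbb E f(S_b,S_{b+\theta})\big)^2\le V(b,\theta)\ \mathbb V\mathrm{ar}\,f(S_b,S_{b+\theta}).$$

*(ii) For $\beta\ge0$ and $0<\theta_0<\theta_1$,*
$$\int_{\theta_0}^{\theta_1}V(\beta\theta,\theta)\frac{d\theta}\theta\le\Big(1+\frac CJ\Big)\frac{W((1+\beta)\theta_1)}{1+\beta}+12J^{34}(k+1)\ln\frac{\theta_1}{\theta_0}.$$

*Proof of Theorem 4.1.* Fix $J\ge2$ and $\alpha\in(0,1)$, and put
$$\beta=1/\rho-1,\qquad\gamma=(1-\alpha)\beta,\qquad L=\ln(\varepsilon^2n).$$
Consider $z\in[L/\varepsilon^2,\,n/L]$, $b=\gamma z$ and $\theta\in[z,e^\alpha z]$. All estimates below are uniform in $z$ and $\theta$.

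**Step 1: the sketch estimates $\theta$.** Let $\mathbb B$ and $\mathbb A$ be the sets observed up to times $b$ and $b+\theta$. The variable $\Delta=|\mathbb A\setminus\mathbb B|$ is binomial with mean
$$Ne^{-b/N}(1-e^{-\theta/N})=\theta\,(1-O(1/n)).$$
Therefore $\mathbb E(\Delta-\theta)^2\le\theta+O(\theta^2/n^2)=o(\varepsilon^2\theta^2)$.

Let $\mathcal E$ be the event that $\Delta\ge(1-\alpha/2)z$, $|\mathbb B|\le(1-\alpha/2)\beta z$ and $|\mathbb A|\le n$. Chernoff bounds give $\Pr[\mathcal E^c]=e^{-\Omega(z)}=o(\varepsilon^2)$. On $\mathcal E$ we have $\Delta\ge\rho|\mathbb A|$, so the accuracy assumption applies.

Let $\tilde f$ be the estimate clipped to $[z,e^\alpha z]$. Clipping does not increase the distance to $\theta$, and always $|\tilde f-\theta|\le2\theta$. In the $L^2$ norm we obtain
$$\|\tilde f-\theta\|_2\le\varepsilon\|\Delta\|_2+\|\Delta-\theta\|_2+2\theta\sqrt{\Pr[\mathcal E^c]}\le\varepsilon'\theta,$$
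where $\varepsilon'=(1+o(1))\varepsilon$.

**Step 2: $V$ is large on average.** We handle the bias by integration, following Hodges and Lehmann [10]. Keep $z$ fixed and let $g(\theta)=\mathbb E\tilde f$. Then $|g(\theta)-\theta|\le\varepsilon'\theta$, and Lemma 4.2(i) gives
$$\varepsilon'^2\,V(b,\theta)\ge g'(\theta)^2\ge1+2(g'(\theta)-1).$$
Integration by parts yields
$$\int_z^{e^\alpha z}(g'-1)\frac{d\theta}\theta=\Big[\frac{g-\theta}\theta\Big]_z^{e^\alpha z}+\int_z^{e^\alpha z}\frac{g-\theta}{\theta^2}\,d\theta\ge-3\varepsilon'.$$
Substituting $\theta=e^yz$, we get
$$\int_0^\alpha V(\gamma z,e^yz)\,dy\ge(1-o(1))\frac{\alpha}{\varepsilon^2}.$$

Integrate this against $dz/z$. The range of $z$ has logarithmic length $L-2\ln L$. Hence for some $y\in[0,\alpha]$ and $\beta'=\gamma e^{-y}$,
$$\int_{e^yL/\varepsilon^2}^{e^yn/L}V(\beta'\theta,\theta)\frac{d\theta}\theta\ge(1-o(1))\frac L{\varepsilon^2}. \tag{5}$$

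**Step 3: comparison with the cost.** Apply Lemma 4.2(ii) to the integral in (5). Its last term is $o(L/\varepsilon^2)$, since $k=o(\varepsilon^{-2})$. Eventually $(1+\beta')e^yn/L\le n/2$, so
$$W(n/2)\ge(1-o(1))\,\frac{1+\gamma e^{-\alpha}}{1+C/J}\cdot\frac L{\varepsilon^2}.$$
The expected number of arrivals up to time $n/2$ in excess of $n$ is $o(1)$. Thus the cost is at least $W(n/2)-o(1)$. Finally, let $\alpha\to0$ and $J\to\infty$, and recall that $1+\beta=1/\rho$. □

### 4.2 A stable fractional filter

The algorithm may switch between valid sets erratically. For the analysis we replace its choice by a stable one.

Fix the seed. Add $\mathbb U$ to the family of filter sets, so that the family has at most $e^K$ members, where $K=k+1$. For $u\in\mathbb R^{\mathbb U}$ write $\operatorname{av}(u)=N^{-1}\sum_xu_x$.

For a state $s$, let $u(s)$ be the unique minimizer of
$$\tfrac12\operatorname{av}(u+u^2)$$
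over the convex hull of the indicator vectors of the members valid for $s$. Denote the minimum by $\Phi(s)$.

**Lemma 4.3.** *The following statements hold.*

*(a) $0\le u(s)\le1$, and $u_x(s)=1$ if $x$ is live in $s$.*

*(b) $\operatorname{av}(u(s)^2)\le\Phi(s)$ and $\operatorname{av}(u(s))\le2\Phi(s)$. Moreover, $\Phi(s)\le|F|/N$ for every valid member $F$.*

*(c) If $s=S(\mathbb A)$, $s'=S(\mathbb A')$ and $\mathbb A\subseteq\mathbb A'$, then*
$$\operatorname{av}\big((u(s)-u(s'))^2\big)\le2\big(\Phi(s)-\Phi(s')\big).$$

*Proof.* Parts (a) and (b) follow from the definition and from $u^2\le u$.

By (4), every set valid for $s$ is valid for $s'$. So $u(s)$ is feasible in the problem defining $u(s')$. Expand the objective around $u(s')$. The linear term is nonnegative by optimality, and the quadratic term is half the left side of (c). □

Put $\varphi(t)=\mathbb E\,\Phi(S_t)$. This function is nonincreasing. Accesses occur at rate $|F|/N$, where $F$ is the set currently held. Hence part (b) gives
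$$\int_0^T\varphi(t)\,dt\le W(T). \tag{6}$$

### 4.3 Proof of Lemma 4.2

Split the interval $(b,b+\theta]$ into $J$ blocks of length $h=\theta/J$, and let $\eta_j$ be the arrivals in block $j$. Write $S=S_{b+\theta}$. Let $S^{(j)}$ be the state obtained by omitting block $j$. It is distributed as $S_t$, where $t=b+\theta-h$. Define
$$Z_j=\sum_{x\in\eta_j}u_x(S^{(j)})-h\operatorname{av}\big(u(S^{(j)})\big),\qquad Z=\sum_{j=1}^JZ_j,\qquad V(b,\theta)=\mathbb EZ^2.$$
Block $j$ is independent of the seed and of $S^{(j)}$. Therefore
$$\mathbb EZ_j=0,\qquad\mathbb EZ_j^2=h\,\mathbb E\operatorname{av}\big(u(S^{(j)})^2\big)\le h\varphi(t). \tag{7}$$

**Part (i).** We use the Mecke formula [14, Theorem 4.1]. For a Poisson process $\eta$ with intensity measure $\nu$, it states that
$$\mathbb E\sum_{x\in\eta}g(x,\eta)=\int\mathbb E\,g(x,\eta\cup\{x\})\,\nu(dx).$$
By mergeability, adding $x$ to any block turns $S$ into $S\vee x$. Hence
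$$\mathbb E[fZ_j]=\frac hN\sum_x\mathbb E\Big[u_x(S^{(j)})\big(f(S_b,S\vee x)-f(S_b,S)\big)\Big].$$
The difference vanishes unless $x$ is live in $S$. In that case $u_x(S^{(j)})=1$, by (4) and Lemma 4.3(a). So the factor $u_x$ can be deleted, and the right side equals $h\,\partial_\theta\mathbb Ef$.

Summing over $j$ gives $\mathbb E[fZ]=\theta\,\partial_\theta\mathbb Ef$. Since $\mathbb EZ=0$, part (i) follows from the Cauchy–Schwarz inequality.

**Part (ii).** By (7), the diagonal terms of $\mathbb EZ^2$ sum to at most $\theta\varphi(t)$. It remains to bound $\mathbb E[Z_1Z_2]$. This is where the size of the filter matters.

Take independent copies $\eta_1',\eta_2'$ of the two blocks. In $Z_j$, replace the centering term by $\sum_{x\in\eta_j'}u_x(S^{(j)})$. This does not change $\mathbb E[Z_1Z_2]$.

Let $P_j$ be the pooled arrivals of $\eta_j$ and $\eta_j'$. Condition on the seed, on $P_1$ and $P_2$, and on the arrivals $\zeta$ outside the two blocks. What remains random are independent uniform signs $\chi\in\{\pm1\}^{P_1}$ and $\tau\in\{\pm1\}^{P_2}$, where $+1$ marks a real arrival. The vectors
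$$v(\tau)=u(S^{(1)}),\qquad v'(\chi)=u(S^{(2)})$$
depend only on the indicated signs. Put $M_y=\mathbb E_\tau[\tau_yv(\tau)]$ and $M'_x=\mathbb E_\chi[\chi_xv'(\chi)]$, both in $\mathbb R^{\mathbb U}$. Then
$$\mathbb E[Z_1Z_2]=\mathbb E\sum_{x\in P_1}\sum_{y\in P_2}M_y(x)\,M'_x(y). \tag{8}$$

Equip $\mathbb R^{\mathbb U}$ with the norm $\|g\|^2=2h\operatorname{av}(g^2)$. For a fixed vector $g$ we have $\mathbb E\sum_{x\in P_1}g(x)^2=\|g\|^2$.

Let $\Psi(\tau)=4h\,\Phi(S^{(1)})$. By Lemma 4.3, the pair $(v,\Psi)$ satisfies conditions (A) and (B) of Section 5. For (B), note that a random indicator vector with mean $u$ has mean squared norm $2h\operatorname{av}(u)$.

Apply Lemma 5.1 with $\delta=J^{-8}$ and $\delta_l=\delta2^{-l/6}$. It gives a set $R\subseteq P_2$ of size at most $12K/\delta^4$. Neither $R$ nor the vectors $M_y$ depend on $P_1$.

Deleting each real arrival of block 2 with probability $\delta_l$ amounts to shortening the stream by $\delta_lh$. So, after taking expectations, Lemma 5.1 yields
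$$\mathbb E\sum_y\|M_y\|^2\le\bar Q:=4h\varphi(t),\qquad\mathbb E\sum_{y\notin R}\|M_y\|^2\le\Xi,$$
where
$$\Xi=Ch\Big(\sqrt\delta\,\varphi(t)+\sum_{l\ge1}\frac{\varphi(t-\delta_lh)-\varphi(t)}{\sqrt{\delta_l}}\Big).$$
Define $R'\subseteq P_1$ symmetrically, and split the sum (8) into three parts.

- The terms with $y\notin R$ contribute at most $\sqrt{\Xi\bar Q}$. This follows from Cauchy–Schwarz, because $P_1$ is independent of $(M,R)$ and $P_2$ is independent of $(M',R')$.
- The terms with $y\in R$ and $x\notin R'$ contribute at most $\sqrt{\Xi\bar Q}$ for the same reason.
- The terms with $y\in R$ and $x\in R'$ sum to at most $\sqrt{|R||R'|}$. Indeed, the coordinates of $v$ and $v'$ lie in $[0,1]$, so Bessel's inequality gives $\sum_yM_y(x)^2\le1$ and $\sum_xM'_x(y)^2\le1$.

Using $2\sqrt{\Xi\bar Q}\le\delta^{1/4}\bar Q+\delta^{-1/4}\Xi$ and summing over all pairs of blocks, we get
$$V(b,\theta)\le\theta\varphi(t)+CJ\theta\Big(\delta^{1/4}\varphi(t)+\delta^{-1/4}\sum_{l\ge1}\frac{\varphi(t-\delta_lh)-\varphi(t)}{\sqrt{\delta_l}}\Big)+\frac{12J^2K}{\delta^4}. \tag{9}$$

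Now set $b=\beta\theta$. Then $t=\kappa\theta$ with $\kappa=1+\beta-1/J\ge1/2$. For $W_0=\int_0^{\kappa\theta_1}\varphi$ we have $\int_0^{\theta_1}\varphi(\kappa\theta)\,d\theta=W_0/\kappa$ and
$$\int_0^{\theta_1}\Big(\varphi\big((\kappa-\delta_l/J)\theta\big)-\varphi(\kappa\theta)\Big)d\theta\le\frac{W_0}{\kappa-\delta_l/J}-\frac{W_0}\kappa\le2\delta_l\frac{W_0}\kappa.$$
Both integrands are nonnegative, and $\sum_l\sqrt{\delta_l}\le C\sqrt\delta$. Integrating (9) therefore gives
$$\int_{\theta_0}^{\theta_1}V(\beta\theta,\theta)\frac{d\theta}\theta\le(1+CJ\delta^{1/4})\frac{W_0}\kappa+\frac{12J^2K}{\delta^4}\ln\frac{\theta_1}{\theta_0}.$$
Part (ii) follows from $\delta=J^{-8}$, from $1/\kappa\le(1+2/J)/(1+\beta)$, and from (6). □

## 5 STABLE FUNCTIONS OF RANDOM SIGNS

This section does not refer to sketches. Let $P$ be a finite set and let $\tau$ be uniform on $\{\pm1\}^P$. Let $v$ map sign vectors to a Euclidean space, and let $\Psi$ be a real function of sign vectors. We consider two conditions.

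**(A)** For all $\tau'\le\tau$, we have $\|v(\tau)\|^2\le\Psi(\tau)$ and $\|v(\tau')-v(\tau)\|^2\le\Psi(\tau')-\Psi(\tau)$.

**(B)** There is a fixed set of at most $e^K$ vectors, with $K\ge1$, such that each $v(\tau)$ is the mean of a distribution on this set whose mean squared norm is at most $\Psi(\tau)$.

Let $\tau^\delta$ be obtained from $\tau$ by changing each $+1$ to $-1$ independently with probability $\delta$. Put
$$Q=\mathbb E\Psi(\tau),\qquad D(\delta)=\mathbb E\Psi(\tau^\delta)-Q,\qquad M_y=\mathbb E[\tau_yv(\tau)].$$

The next lemma says that, for slowly varying $\Psi$, the linear part of $v$ is essentially carried by $O(K)$ coordinates.

**Lemma 5.1.** *Assume (A) and (B). Let $\delta\in(0,1)$ and $\delta_l=\delta2^{-l/6}$. Then $\sum_y\|M_y\|^2\le Q$, and there is a set $R\subseteq P$ with $|R|\le12K/\delta^4$ such that*
$$\sum_{y\notin R}\|M_y\|^2\le C\Big(\sqrt\delta\,Q+\sum_{l\ge1}\frac{D(\delta_l)}{\sqrt{\delta_l}}\Big).$$

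*Proof.* We may assume $Q>0$. Let $M$ be the matrix with rows $M_y$ in an orthonormal basis, and let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values. Bessel's inequality gives $\|M\|_F^2\le Q$, and so $\sigma_i^2\le Q/i$.

**Small singular values.** Call a system of vectors $(a_y)$ *contractive* if $\|\sum_yz_ya_y\|\le\|z\|_2$ for all $z\in\mathbb R^P$. By the singular value decomposition, some contractive system satisfies
$$\sum_i\sigma_i=\sum_y\langle M_y,a_y\rangle=\mathbb E\Big\langle v(\tau),\sum_y\tau_ya_y\Big\rangle.$$
For a fixed vector $g$ and $c>0$,
$$\mathbb E\exp\Big(c\Big\langle g,\sum_y\tau_ya_y\Big\rangle-\frac{c^2}2\|g\|^2\Big)\le1.$$
By Jensen's inequality, the expected maximum of this exponent over the vectors in (B) is at most $K$. Drawing $g$ from the distribution in (B), we obtain $c\sum_i\sigma_i\le K+c^2Q/2$. Optimizing $c$ gives $\sum_i\sigma_i\le\sqrt{2KQ}$.

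Let $r$ be the power of two in $[2K/\delta,\,4K/\delta)$. Then
$$\sum_{i\ge r}\sigma_i^2\le\sigma_r\sum_i\sigma_i\le\frac{2KQ}r\le\delta Q. \tag{10}$$

**Large singular values.** For $1\le l\le\log_2r$, put $d_l=r2^{-l}$. Let $\Pi_l$ be the orthogonal projection of $\mathbb R^P$ onto the left singular vectors with indices $d_l\le i<2d_l$. Let $\Pi_0$ be the projection onto those with $i\ge r$. Define
$$R=\{y:\ (\Pi_l)_{yy}>\delta_l^3\text{ for some }l\ge1\}.$$
The trace of $\Pi_l$ is at most $d_l$, so
$$|R|\le\sum_l\frac{d_l}{\delta_l^3}\le\frac r{\delta^3}\sum_{l\ge1}2^{-l/2}\le\frac{12K}{\delta^4}.$$

Since $M=\sum_{l\ge0}\Pi_lM$, we have
$$\sum_{y\notin R}\|M_y\|^2=\sum_{l\ge0}\ \sum_{y\notin R}\big\langle M_y,(\Pi_lM)_y\big\rangle. \tag{11}$$
By (10) and Cauchy–Schwarz, the term $l=0$ is at most $\sqrt\delta\,Q$.

For $l\ge1$, put $a_y=\sqrt{d_l/Q}\,(\Pi_lM)_y$ if $y\notin R$, and $a_y=0$ otherwise. The operator norm of $\Pi_lM$ is at most $\sqrt{Q/d_l}$. Hence this system is contractive and spans at most $d_l$ dimensions. For $y\notin R$ it also satisfies $\|a_y\|^2\le(\Pi_l)_{yy}\le\delta_l^3$.

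By Lemma 5.2 below, the $l$-th term of (11) is at most
$$17\sqrt{Q\,\big(D(\delta_l)+\delta_lQ\big)}\le17\Big(\sqrt{\delta_l}\,Q+\frac{D(\delta_l)}{2\sqrt{\delta_l}}\Big).$$
Summing over $l$ finishes the proof. □

**Lemma 5.2.** *Assume (A), and let $\delta\in(0,1)$. Let $(a_y)$ be a contractive system that spans at most $d$ dimensions and satisfies $\|a_y\|^2\le\delta^3$ for all $y$. Then*
$$\mathbb E\Big\langle v(\tau),\sum_y\tau_ya_y\Big\rangle\le17\sqrt{d\,\big(D(\delta)+\delta Q\big)}.$$

The idea is that switching off a small fraction of the signs can erase most of the information about a noisy copy of $\sum_y\tau_ya_y$, while hardly moving $v$. We borrow the sequential coupling from Marton [17] and the bound on bias by mutual information from Russo and Zou [19]. Gaussian noise is used for a related purpose by Eldan [7].

*Proof.* Let $G$ be a standard Gaussian vector in the span of the $a_y$, independent of $\tau$. Put $Y=\sum_y\tau_ya_y+G$. The quantity to be bounded equals $\mathbb E\langle v(\tau),Y\rangle$. Contractivity gives
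$$\sum_y\|a_y\|^2\le d,\qquad\mathbb E\|Y\|^2\le2d,\qquad\mathbb Ee^{\langle g,Y\rangle}\le e^{\|g\|^2}\ \text{ for all }g. \tag{12}$$

**Each sign is almost unbiased given $Y$.** Order $P$ and put $p_y=\Pr[\tau_y=1\mid Y,\tau_{<y}]$. Given $Y$ and all the other signs, the log-odds of $\tau_y=1$ equal $2\langle a_y,G+\tau_ya_y\rangle$. The logistic function is $\frac14$-Lipschitz, so Jensen's inequality gives
$$\mathbb E\big(p_y-\tfrac12\big)^4\le\tfrac1{16}\,\mathbb E\big(\langle a_y,G\rangle+\tau_y\|a_y\|^2\big)^4\le\tfrac{10}{16}\|a_y\|^4. \tag{13}$$

**The coupling.** Let $q=\frac12-\frac\delta4$, and let $p_y'$ be the point of $[(1-\delta)p_y,\,p_y]$ nearest to $q$. If $|p_y-\frac12|\le\frac\delta4$, then $p_y'=q$. In all cases $|p_y'-q|\le|p_y-\frac12|$. Hence
$$(p_y'-q)^2\le\frac{16}{\delta^2}\big(p_y-\tfrac12\big)^4. \tag{14}$$

Sample $Y$ first, and then independent uniform variables $\xi_y\in[0,1]$. Going through $P$ in order, set
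$$\tau_y=1\iff\xi_y\le p_y,\qquad\tau_y^-=1\iff\xi_y\le p_y',\qquad\tau_y^\delta=1\iff\xi_y\le(1-\delta)p_y.$$
The pair $(Y,\tau)$ has the required law, and $\tau^\delta\le\tau^-\le\tau$. Given $(Y,\tau)$, the ratios $\xi_y/p_y$ with $\tau_y=1$ are independent and uniform. So $\tau^\delta$ also has the required law. By (A), the function $\Psi$ is nonincreasing, and
$$\mathbb E\|v(\tau)-v(\tau^-)\|^2\le D(\delta),\qquad\mathbb E\|v(\tau^-)\|^2\le Q+D(\delta). \tag{15}$$

**The signs $\tau^-$ say little about $Y$.** The mutual information $I=I(\tau^-;Y)$ is at most the expected relative entropy of the law of $\tau^-$ given $Y$ with respect to any fixed law. Take the law of independent signs that equal $+1$ with probability $q$.

Given $Y$ and $\xi_{<y}$, the sign $\tau_y^-$ equals $+1$ with probability $p_y'$. Apply the chain rule, convexity, and the bound of relative entropy by the $\chi^2$ distance. Together with (13), (14) and $q(1-q)\ge3/16$, they give
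$$I\le\sum_y\frac{\mathbb E(p_y'-q)^2}{q(1-q)}\le\frac{16}3\cdot\frac{10}{\delta^2}\sum_y\|a_y\|^4\le54\,\delta d.$$

The Donsker–Varadhan inequality states that
$$\mathbb E\,\psi(\tau^-,Y)\le I+\ln\mathbb E\,e^{\psi(\tau^-,Y')},$$
where $Y'$ is a copy of $Y$ independent of $\tau^-$. Take $\psi=c\langle v(\tau^-),Y\rangle-c^2\|v(\tau^-)\|^2$. By (12), the logarithm is nonpositive. Optimizing $c>0$ and using (15), we get
$$\mathbb E\langle v(\tau^-),Y\rangle\le2\sqrt{I\,(Q+D(\delta))}\le15\sqrt{d\,\big(D(\delta)+\delta Q\big)}.$$

Finally, (12) and (15) give $\mathbb E\langle v(\tau)-v(\tau^-),Y\rangle\le\sqrt{2d\,D(\delta)}$. Adding the two bounds proves the lemma. □

## 6 THE EDGE CASE SCENARIOS

We now show that both structural assumptions of Theorem 4.1 are needed. Throughout, $\rho=1$, $\varepsilon\to0$, $\varepsilon^2n\to\infty$ and $N\ge n^2$.

**Scenario 1: the state depends on the order.** Cohen [5] and Ting [20] attach a running estimate to a sketch and update it only when the sketch changes. For a bottom-$m$ sketch, this estimate is unbiased and has relative variance at most $1/(2(m-1))$ [5]. With a threshold filter, the cost is therefore at most $(\frac12+o(1))\,\varepsilon^{-2}\ln(\varepsilon^2n)$.

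**Scenario 2: the filter is larger.** We use a smoothed Flajolet–Martin bitmap [9, 18] and estimate from the number of set bits, as Lang does [13].

**Theorem 6.1.** *There is an $(\varepsilon,1)$-accurate mergeable sketch with a filter of $O(\varepsilon^{-2}+\log N)$ bits and cost at most $(0.77+o(1))\,\varepsilon^{-2}\ln(\varepsilon^2n)$.*

*Proof.* For $j\in\mathbb Z$, let $w_j=e^{j/m}$. Each identifier sets bit $j$ independently with probability $1-e^{-w_j}$. After $i\ge1$ distinct identifiers, the bits are independent, and bit $j$ is zero with probability $e^{-iw_j}$.

If $g(e^y)$ is integrable and of bounded variation in $y$, then uniformly in $i$,
$$\sum_jg(iw_j)=m\int_0^\infty g(y)\frac{dy}y+O(1). \tag{16}$$

*Accuracy.* Let $T$ be the number of ones with $j\le0$ minus the number of zeros with $j>0$. By (16),
$$\mathbb ET=m(\ln i+\gamma_0)+O(1),\qquad\mathbb V\mathrm{ar}\,T=m\ln2+O(1),$$
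where $\gamma_0$ is Euler's constant. As $T$ is a sum of independent signed indicators, $(T-\mathbb ET)/\sqrt m$ has bounded exponential moments. Hence the estimate $e^{T/m-\gamma_0}$ has relative mean squared error $(\ln2+o(1))/m$. So $m=(\ln2+o(1))\varepsilon^{-2}$ suffices.

*Filter.* A set $Z$ of indices defines the test "does the identifier set a bit in $Z$?". The test is valid if $Z$ contains all zeros. A new identifier passes it with probability at most $w(Z)=\sum_{j\in Z}w_j$. We allow two kinds of sets $Z$:

- all half-lines $\{j\le j_0\}$;
- for each $i\le n$, all sets $\{j:iw_j\le\frac1{10}\}\cup Z'$, where $Z'$ is a pattern of zeros among the remaining indices that has probability at least $e^{-Cm}$ at cardinality $i$.

These tests define at most $N+1+ne^{Cm}$ subsets of $\mathbb U$. We add $\mathbb U$ itself for the empty sketch. The algorithm holds the allowed set of least weight that contains all zeros.

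*Cost.* At cardinality $i$, the negative log-probability of the actual pattern $Z'$ is a sum of independent terms. By (16), its mean and variance are $O(m)$. For large $C$, Chebyshev's inequality shows that the pattern is allowed with probability $1-O(1/m)$. This case contributes at most
$$\frac{m+1}{10\,i}+\sum_jw_je^{-iw_j}=\frac{1.1\,m+O(1)}i$$
to $\mathbb E\,w(Z)$.

Otherwise, the half-line ending at the highest zero $j^*$ is available, and its weight is at most $(m+1)w_{j^*}$. For $y\ge1$, a union bound gives $\Pr[iw_{j^*}\ge y]\le(m+1)e^{-y}$. Thus $\mathbb E(iw_{j^*})^2=O(\ln^2m)$. By Cauchy–Schwarz, this case contributes $O(\sqrt m\ln m)/i$.

Summing over $m\le i<n$, and adding the first $m$ elements and the repeated arrivals, we obtain cost at most $(1.1+o(1))\,m\ln(n/m)$. Finally, $1.1\ln2<0.77$. □

When $\log N=O(\varepsilon^{-2})$, this shows that the condition $k=o(\varepsilon^{-2})$ in Theorem 4.1 cannot be replaced by $k=O(\varepsilon^{-2})$.

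## 7 CONCLUSIONS

The following statements hold for fixed $\rho$, as $\varepsilon\to0$ and $\varepsilon^2n\to\infty$, with $N\ge n^2$.

**Contribution 1:** Every $(\varepsilon,\rho)$-accurate mergeable sketch with a filter of $o(\varepsilon^{-2})$ bits needs $(1-o(1))\ln(\varepsilon^2n)/(\rho\varepsilon^2)$ accesses on average.

**Contribution 2:** A single threshold attains this number, with the same estimator distribution as FastExpSketch for every weighted set expression. When $\log N=o(\varepsilon^{-2})$, a threshold is itself such a filter, so the optimum is determined up to a factor $1+o(1)$. On late elements the saving over FastExpSketch is a factor $H_m$, which is about $7.5$ for $m=10^3$.

**Contribution 3:** For $\rho=1$, a constant factor can be gained by giving up mergeability, or by enlarging the filter to $O(\varepsilon^{-2}+\log N)$ bits.

The optimal constant for filters of $c\,\varepsilon^{-2}$ bits, as a function of $c$, remains open.
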